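# Adversarial Structural Estimation on Arbitrary Graphs: The Exact Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adversarial estimator of Illichmann and Zacchia (2026) fits a contractive equilibrium model to one network by comparing observed and simulated ego neighborhoods. It is known to be consistent when degrees are bounded. We determine its worst-case rate on every graph. For contraction modulus $\rho$, let $1/m$ be the largest value of $n^{-2}\sum_{u,v}\rho^{d_F(u,v)}$ over spanning forests $F$. With Gaussian or independent log-concave shocks and regular parametric discriminators, the error is of order $m^{-1/2}$. On each graph, no estimator has a better worst-case rate over the model class. Consistent estimation throughout the class is therefore possible exactly when the distance between two random nodes diverges. The root-$n$ rate holds on all graphs of maximum degree $\Delta\ge3$ exactly when $\rho^2(\Delta-1)<1$. In that range we prove asymptotic normality for logistic discriminators. We also give confidence sets with finite-sample coverage and diameter of the optimal order.

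**JEL Classification Codes:** C13, C15, C21, C45

**Keywords:** Networks, Adversarial Estimation, Minimax Rates, Spanning Forests

## 1 Introduction

A researcher who fits a model of peer effects often has one network and one equilibrium on it. All outcomes then respond to a common vector of shocks, and the number of nodes can greatly overstate the information in the data. Illichmann and Zacchia (2026), henceforth IZ, adapt the adversarial method of Kaji, Manresa, and Pouliot (2023) to this situation. They choose the parameter at which a classifier is least able to tell observed ego neighborhoods from simulated ones. Their main result, Theorem 2, proves consistency for contractive models with bounded degrees and additive i.i.d. shocks, provided the classifiers approximate the optimal one. It gives no rate. Growing degrees, correlated or nonadditive shocks, and inference are left open.

This paper shows that one graph invariant governs the problem. For a graph $G=(V,E)$ on $n$ nodes and a contraction modulus $\rho\in(0,1)$, define the *effective sample size* $m\in[1,n]$ by

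$$
\frac1m=\max_{F}\ \frac1{n^2}\sum_{u,v\in V}\rho^{\,d_F(u,v)} .\tag{1.1}
$$

The maximum is over spanning forests of $G$, $d_F$ is distance in $F$, and $\rho^\infty=0$.

Our first contribution is a finite-sample error bound of order $m^{-1/2}$, with constants that do not depend on the graph (Theorem 1). A lower bound of the same order holds on every individual graph and for all estimators (Theorem 2). As a consequence, bounded degree can be replaced by a necessary and sufficient condition: balls of each fixed radius must contain $o(n)$ nodes (Theorem 3). The model may be nonsmooth and nonadditive, the shocks may be correlated, and the classifiers need not approximate the optimal one. This last relaxation matters, because the approximation condition of IZ fails in the Gaussian linear-in-means model.

Our second contribution concerns inference. We construct a confidence set with finite-sample coverage on every graph and diameter of order $m^{-1/2}$. For logistic discriminators and maximum degree $\Delta$, we prove root-$n$ asymptotic normality when $\rho^2(\Delta-1)<1$, and we show that this threshold cannot be raised.

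The sharp bounds use a concentration property of the shocks. For arbitrary independent subexponential shocks they hold up to logarithmic factors. For heavier tails we prove a consistency statement that contains the theorem of IZ.

The main step is a deterministic inequality. A sup-norm contraction does not say which neighbors influence a node, and the answer may change with the state. However, the gap between two equilibria is dominated by the value function of a discounted dynamic program on the graph. An optimal policy for that program forms a spanning forest. Every contractive model is thus dominated, for each pair of shock vectors, by a linear autoregression on some forest.

The closest general limit theory is that of Kojevnikov, Marmer, and Song (2021) and Jiang, Wang, Wu, and Xu (2025). The former trade decay of dependence against neighborhood growth. The latter add up the influences of individual shocks, and they verify their conditions for autoregressions with a given weight matrix, including some on graphs of small diameter. Under sup-norm contraction, the direct bound on the influence of shock $j$ on node $u$ is of order $\rho^{d(u,j)}$. On a $\Delta$-regular tree these bounds are summable only when $\rho(\Delta-1)<1$. Our inequality treats all shocks jointly, which is how it reaches $\rho^2(\Delta-1)<1$. Among recent papers, Sasaki and Zheng (2026) obtain Gaussian approximations under polynomial ball growth, and Amini and Wu (2026) study local weak limits of equilibria. Li and Lunde (2026) and Lunde (2026) treat neighborhood averaging on graphon models. To our knowledge, no earlier work determines the worst-case rate graph by graph.

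Several ingredients have precedents. The sum in (1.1) is, up to normalization, the Hosoya–Wiener polynomial of $F$. Weibel (2024) connects it to variances of Markov chains indexed by a given tree. For a given linear network, Acemoglu et al. (2012) measure aggregate volatility by the norm of an influence vector. On regular trees the threshold is that of Kesten and Stigum (1966); see also Rohe (2019). The comparison of a restricted Jensen–Shannon criterion with moment differences follows Gao et al. (2019). Local nets and two-point bounds go back to Le Cam (1973), and the confidence set inverts a Monte Carlo test (Dufour 2006). For independent data, Kaji, Manresa, and Pouliot (2023) relate logistic discriminators to simulated moments.

Section 2 sets up the model and states the forest inequality. Section 3 contains the main results, Section 4 treats inference, and Section 5 applies the results to the linear-in-means model. Section 6 concludes. Appendix A has the main proofs, Appendix B handles general independent shocks, and Appendix C verifies the assumptions in the application.

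## 2 Model and Effective Sample Size

### 2.1 Statistical model

The simple undirected graph $G$ and the covariates $X$ are fixed. Write $B_r(u)$ for the ball of radius $r$ around $u$, and put $\nu(r)=\max_u|B_r(u)|$. The Euclidean norm is $\|\cdot\|$, and $\|y\|_{\infty,B}=\max_{j\in B}|y_j|$. Dependence on $n$ is usually suppressed.

For $\theta\in\Theta\subset\mathbb R^p$ and $e\in\mathbb R^n$, the equilibrium $Y^\theta(e)$ solves

$$
y_i=T_{\theta,i}(y,e_i),\qquad i\in V,
$$

where the covariates are absorbed into $T$. We observe $Y=Y^{\theta_0}(\varepsilon)$, and the law of $\varepsilon$ is known. One independent copy $\tilde\varepsilon$ is used to simulate at all parameter values.

Fix a radius $k\ge1$. The ego object $S(u;y)$ is the subgraph induced on $B_k(u)$, rooted at $u$ and marked with $(X_j,y_j)$, up to relabeling. For a function $f$ of ego objects, $\operatorname{Lip}(f)$ is the least constant such that, for all $u,y,y'$,

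$$
|f(S(u;y))-f(S(u;y'))|\le \operatorname{Lip}(f)\,\|y-y'\|_{\infty,B_k(u)} .
$$

Define

$$
A_f(y)=\frac1n\sum_{u}f(S(u;y)),\qquad \hat Pf=A_f(Y),\qquad \tilde P_\theta f=A_f(Y^\theta(\tilde\varepsilon)),\qquad P_\theta f=\mathbb E\tilde P_\theta f .
$$

A discriminator has the form $\Lambda(tg)$, where $\Lambda(x)=1/(1+e^{-x})$. The pair $(t,g)$ ranges over a set $\Phi\subset[-\bar t,\bar t]\times\mathcal G$, with $\bar t\ge1$ and $|g|\le1$ for all $g\in\mathcal G$. Every class of discriminators clipped away from $0$ and $1$ can be written this way. For $\lambda\in[0,1]$, set

$$
\hat Q(\theta)=\sup_{(t,g)\in\Phi}\Big\{\hat P\log\Lambda(tg)+\tilde P_\theta\log\big(1-\Lambda(tg)\big)+\log4-\lambda t^2\Big\}.\tag{2.1}
$$

The population criterion $Q(\theta)$ has $(P_{\theta_0},P_\theta)$ in place of $(\hat P,\tilde P_\theta)$. The estimator is any $\hat\theta\in\Theta$ with $\hat Q(\hat\theta)\le\inf_\Theta\hat Q+\xi$, where $\xi\ge0$ is an optimization error.

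The choice $\lambda=0$ is the estimator of IZ. A positive $\lambda$ adds weight decay on the output scale. We assume throughout that $\mathcal G$ has a countable subset that is dense under pointwise convergence, and that estimators are measurable.

### 2.2 Structural assumptions

**(B1) Local contraction.** For all $\theta,i,y,y',e,e'$,

$$
|T_{\theta,i}(y,e)-T_{\theta,i}(y',e')|\le\rho\,\|y-y'\|_{\infty,B_1(i)}+|e-e'| .
$$

The equilibrium is then unique, by Banach's theorem. The locality, contraction and additivity assumptions of IZ together imply (B1).

**(B2) Concentration of shocks.** There are $\sigma>0$ and $a\in\{1,2\}$ such that every $H:\mathbb R^n\to\mathbb R$ that is $1$-Lipschitz in the Euclidean norm satisfies

$$
\mathbb P\big(|H(\varepsilon)-\mathbb EH(\varepsilon)|>\sigma x\big)\le2e^{-x^a},\qquad x\ge0 .
$$

Gaussian vectors whose covariance has operator norm at most $\sigma^2/2$ satisfy (B2) with $a=2$, so correlation is allowed. Independent log-concave shocks with bounded variances, such as logistic or Laplace shocks, satisfy it with $a=1$ (Bobkov 1999; Ledoux 2001). Section 3.5 dispenses with (B2).

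### 2.3 Economic examples

**Example 1 (Linear responses).** The model $Y=\beta WY+X\gamma+\varepsilon$ satisfies (B1) if $|\beta|\le\rho$ and $W$ is a stochastic matrix with $W_{ij}=0$ for $j\notin B_1(i)$. The weights need not be symmetric.

**Example 2 (Role models).** The model $Y_i=X_i'\gamma+\beta\max_{j\sim i}Y_j+\varepsilon_i$ satisfies (B1) if $|\beta|\le\rho$, whatever the degrees. Here the influential neighbor depends on the shocks.

**Example 3 (Corner solutions).** Replacing the right side of either model by its positive part preserves (B1). The shocks are then nonadditive, and the outcomes can have atoms.

### 2.4 The forest inequality

Given a spanning forest $F$, choose a root in each tree. Let $\pi(i)$ be the parent of $i$, with $\pi(i)=i$ at a root. Define matrices $\Pi$ and $R$ by $(\Pi y)_i=y_{\pi(i)}$ and $R=(I-\rho\Pi)^{-1}$.

**Lemma 1 (Forest models).** *The entries of $R$ are nonnegative, and*

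$$
\rho^{d_F(u,v)}\le(RR')_{uv}\le(1-\rho)^{-2}\rho^{d_F(u,v)} .
$$

*Proof.* In Appendix A.

Let $M$ be the operator $(Mz)_i=\max_{j\in B_1(i)}z_j$.

**Lemma 2 (Forest inequality).**

*(a) For $x\in[0,\infty)^n$, the unique solution of $z=\rho Mz+x$ satisfies*

$$
\frac1n\sum_uz_u\le\frac{\|x\|}{(1-\rho)\sqrt m}.
$$

*(b) Under (B1), for all $\theta,e,e'$,*

$$
\frac1n\sum_u\|Y^\theta(e)-Y^\theta(e')\|_{\infty,B_k(u)}\le\frac{\|e-e'\|}{\rho^k(1-\rho)\sqrt m}.
$$

*Proof.* In Appendix A.

These lemmas explain the name of $m$. Take standard Gaussian shocks, and maximize $\operatorname{Var}(\hat Pf)$ over models satisfying (B1) and functions with $\operatorname{Lip}(f)\le1$. Lemma 2 and the Gaussian Poincaré inequality bound the result by $\rho^{-2k}(1-\rho)^{-2}/m$. By Lemma 1, the sample mean of $Y=R\varepsilon$ on a maximizing forest has variance at least $1/m$.

**Lemma 3 (Size of $m$).**

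*(a) On every graph,*

$$
\max_{r\ge0}\frac{\rho^{2r}\nu(r)^2}{n^2}\le\frac1m\le\frac{2}{(1-\rho)n}\sum_{r\ge0}\rho^{2r}\nu(r).
$$

*(b) Along a sequence of graphs, $m\to\infty$ if and only if*

$$
\nu(r)=o(n)\quad\text{for each fixed }r.\tag{2.2}
$$

*Equivalently, the distance between two independent uniform nodes tends to infinity in probability.*

*(c) If all degrees are at most $b+1$, where $b\ge2$, then up to a constant depending on $(\rho,b)$,*

$$
m\gtrsim\begin{cases}n,&\rho^2b<1,\\ n/\log (2n),&\rho^2b=1,\\ n^{2\log(1/\rho)/\log b},&\rho^2b>1.\end{cases}
$$

*Complete $b$-ary trees attain each order.*

*Proof.* In Appendix A.

Typical distances diverge in Erdős–Rényi graphs with mean degree $n^{o(1)}$. They also diverge in power-law configuration models with finite mean and infinite variance, where they are of order $\log\log n$ (van der Hofstad, Hooghiemstra, and Znamenski 2007).

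## 3 Rates and Consistency

### 3.1 Roadmap

By Lemma 2 and (B2), each ego average concentrates at scale $m^{-1/2}$. Lemma 4 makes this uniform over discriminators and parameters. Lemma 5 compares the adversarial criterion with the largest difference between observed and simulated averages. Together they give the upper bound. The lower bounds come from the autoregression on a maximizing forest.

### 3.2 Assumptions

**(C1) Lipschitz discriminators.** Every $g\in\mathcal G$ has $\operatorname{Lip}(g)\le L$.

**(C2) Average Lipschitz dependence on parameters.** There is a random variable $\tilde K$ with $\mathbb E\tilde K\le K$, where $K>0$, such that for all $g\in\mathcal G$ and $\theta,\theta'\in\Theta$,

$$
\frac1n\sum_u\big|g(S(u;Y^\theta(\tilde\varepsilon)))-g(S(u;Y^{\theta'}(\tilde\varepsilon)))\big|\le\tilde K\|\theta-\theta'\| .
$$

The number $K$ may grow with $n$. It enters the bounds only through its logarithm.

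We use one of two identification conditions.

**(D1) Separation.** For every $\eta>0$, $\ \liminf_n\inf_{\|\theta-\theta_0\|\ge\eta}Q(\theta)>0$.

**(D2) Linear separation.** $\Phi=[-\bar t,\bar t]\times\mathcal G$, and for some $c>0$ and all $\theta\in\Theta$,

$$
\sup_{g\in\mathcal G}|P_\theta g-P_{\theta_0}g|\ge c\|\theta-\theta_0\| .
$$

For $\lambda=0$, condition (D1) follows from the sieve approximation and uniform separation conditions of IZ. Condition (D2) is a quantitative version, needed for rates. Neither requires $\Phi$ to approximate the optimal discriminator.

Let $N_\infty(\eta)$ and $N_{\rm Lip}(\eta)$ be the covering numbers of $\mathcal G$ in the sup norm and in the seminorm $\operatorname{Lip}$, with centers in $\mathcal G$. Put

$$
\mathcal E=\min\Big\{\inf_{\eta>0}\Big[\eta+\frac{(\log2N_\infty(\eta))^{1/a}}{\sqrt m}\Big],\ \ \frac1{\sqrt m}\int_0^{2L}(\log2N_{\rm Lip}(\eta))^{1/a}\,d\eta\Big\},
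$$

$$
\omega(\kappa)=\mathcal E+\frac{\big(p\log(2+K/\kappa)\big)^{1/a}}{\sqrt m}.
$$

Suppose $\mathcal G$ is indexed by a subset of the unit ball of $\mathbb R^q$. If the parametrization is Lipschitz in the seminorm $\operatorname{Lip}$, as it is for logistic regression on $q$ features, then $\mathcal E\lesssim q^{1/a}/\sqrt m$. If it is Lipschitz only in the sup norm, then $\mathcal E\lesssim(q\log2m)^{1/a}/\sqrt m$.

Unless stated otherwise, constants $C$ depend only on $(\rho,k,\sigma,L,\bar t)$ and a probability level $\alpha\in(0,1)$.

### 3.3 Intermediate results

**Lemma 4 (Localized uniform deviation).** *Assume (B1), (B2), (C1) and (C2). Let $Z(\theta)=\sup_{g\in\mathcal G}|\tilde P_\theta g-P_\theta g|$. For each $\kappa>0$, with probability at least $1-\alpha$,*

$$
Z(\theta)\le\kappa\|\theta-\theta_0\|+C\omega(\kappa)\qquad\text{for all }\theta\in\Theta .
$$

*Proof.* In Appendix A.

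Define two quantities that can be computed from the data and the simulation:

$$
\hat\Delta(\theta)=\sup_{g\in\mathcal G}|\hat Pg-\tilde P_\theta g|,\qquad\hat\lambda=\lambda+\inf_{g\in\mathcal G}\hat Pg^2 .
$$

Division by $\hat\lambda=0$ is read as $+\infty$.

**Lemma 5 (Criterion and discrepancy).** *If $\Phi=[-\bar t,\bar t]\times\mathcal G$, then for all $\theta$,*

$$
\tfrac1{20}\hat\Delta(\theta)^2\le\hat Q(\theta)\le C\min\{\hat\Delta(\theta),\ \hat\Delta(\theta)^2/\hat\lambda\}.
$$

*The lower bound also holds for the population quantities. In particular, (D2) with fixed $c$ implies (D1).*

*Proof.* In Appendix A.

### 3.4 Main results

**Theorem 1 (Error bound on every graph).** *Assume (B1), (B2), (C1), (C2) and (D2), and write $\omega=\omega(c)$. For every $n$ and every graph, with probability at least $1-\alpha$,*

$$
c\,\|\hat\theta-\theta_0\|\le C\Big(\min\Big\{\frac{\omega}{\sqrt{\hat\lambda}},\ \sqrt\omega\Big\}+\sqrt\xi\Big).
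$$

*In particular, suppose that $p,K,c$ are fixed, $\mathcal E=O(m^{-1/2})$, $\xi=O_p(1/m)$ and $1/\hat\lambda=O_p(1)$. Then*

$$
\|\hat\theta-\theta_0\|=O_p(m^{-1/2}).
$$

*Proof.* In Appendix A.

The condition on $\hat\lambda$ is automatic for fixed $\lambda>0$. For unpenalized logistic regression it says that the features are not nearly collinear.

**Theorem 2 (Lower bounds on every graph).** *Fix any graph and any $\rho\in(0,1)$. Let $\Theta=[-2,2]$ and $\varepsilon\sim N(0,I)$, and let $\mathcal G$ consist of the single function $g(S(u;y))=\tanh y_u$. There are two models, both linear in outcomes and shocks, that satisfy the assumptions of Theorem 1 at every $\theta_0\in\Theta$. In both, $L=K=1$, the constant $c$ depends only on $\rho$, and $1/\hat\lambda$ is bounded in probability uniformly over graphs, even for $\lambda=0$.*

*(a) In the first model, every estimator $\check\theta$ and every $0<\theta_1\le m^{-1/2}$ satisfy*

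$$
\max_{\theta\in\{0,\theta_1\}}\mathbb P_\theta\big(|\check\theta-\theta|\ge\theta_1/2\big)\ge\tfrac14 .
$$

*(b) The second model is $Y=\rho\Pi Y+(1-\rho)\theta\mathbf 1+\varepsilon$. At $\theta_0=0$, the adversarial estimator with $\lambda=\xi=0$ satisfies*

$$
\mathbb P\big(|\hat\theta|\ge c'm^{-1/2}\big)\ge c',
$$

*where $c'>0$ depends only on $\rho$.*

*Proof.* In Appendix A.

Theorems 1 and 2(a) show that, on each graph, $m^{-1/2}$ is the minimax rate over the models that satisfy the assumptions with these constants. In the least favorable model the parameter moves some nodes more than others, which (C2) permits. Part (b) shows that the adversarial estimator can be this slow even for a common intercept. In that second model, averaging $Y-\rho\Pi Y$ gives a root-$n$ estimator. Minimax optimality therefore does not imply optimality in each model.

**Theorem 3 (Consistency).** *Let $\Theta$ be fixed and bounded, and keep $(\rho,k,\sigma,a,L,\bar t)$ fixed along a sequence of graphs.*

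*(a) Assume (B1), (B2), (C1), (C2), (D1) and $\xi=o_p(1)$. If*

$$
\log N_\infty(\eta)+\log(2+K)=o(m^{a/2})\quad\text{for each }\eta>0,\tag{3.1}
$$

*then $\hat\theta\to\theta_0$ in probability. When $K$ and each $N_\infty(\eta)$ are bounded in $n$, condition (3.1) is exactly (2.2).*

*(b) If the graphs violate (2.2), there are models on them that satisfy (B1), (B2), (C1), (C2) and (D1) at every $\theta_0\in[-2,2]$, with $K=N_\infty(\eta)=1$, for which no estimator is consistent at all $\theta_0$.*

*Proof.* In Appendix A.

### 3.5 General independent shocks

**Proposition 1.** *Replace (B2) by independence of the shocks.*

*(a) If $\mathbb E\exp(|\varepsilon_i-\mathbb E\varepsilon_i|/\sigma)\le2$ for all $i$, then Lemma 4 and Theorems 1 and 3(a) hold with $a=1$ and with $m/\log^6(2n)$ in place of $m$. In Theorem 3(a), the requirement is (3.1) with this substitution.*

*(b) Alternatively, suppose that $\rho^{r_n}\sup_{\theta,i}|T_{\theta,i}(0,\varepsilon_i)|=o_p(1)$ for some integers $r_n$. Then the consistency conclusion of Theorem 3(a) holds with $n/\nu(k+r_n)$ in place of $m^{a/2}$ in (3.1). Here the right side of (C2) may include an additive $o_p(1)$ term that does not depend on $g,\theta,\theta'$.*

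*Proof.* In Appendix B.

Part (a) covers discrete shocks. Part (b) contains Theorem 2 of IZ, as Appendix B verifies.

## 4 Inference

### 4.1 Finite-sample confidence sets

Draw $J$ further independent copies $\varepsilon^1,\dots,\varepsilon^J$ of the shock vector, and put

$$
\Delta_j(\theta)=\sup_{g\in\mathcal G}\big|A_g(Y^\theta(\varepsilon^j))-\tilde P_\theta g\big|,\qquad\mathcal C=\Big\{\theta\in\Theta:\hat\Delta(\theta)\le\max_{j\le J}\Delta_j(\theta)\Big\}.
$$

Computing $\mathcal C$ requires neither $m$ nor a variance estimate.

**Proposition 2.** *Under (B1), $\mathbb P(\theta_0\in\mathcal C)\ge J/(J+1)$. Under the assumptions of Theorem 1, with probability at least $1-\alpha$, every $\theta\in\mathcal C$ satisfies $c\|\theta-\theta_0\|\le C\omega(c)$. Here $C$ also depends on $J$.*

*Proof.* In Appendix A.

### 4.2 Asymptotic normality

Consider logistic regression on a vector $\varphi$ of $q$ ego features, with $q$ fixed and $\|\varphi\|\le1$. Thus $\mathcal G=\{w'\varphi:\|w\|=1\}$. Write $\Omega_n=P_{\theta_0}\varphi\varphi'$ and $\Sigma_n=n\operatorname{Var}(\hat P\varphi)$.

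**Theorem 4 (Normality).** *Assume (B1), (B2), (C1), (C2) and (D2) with fixed constants. Let $\Theta$ be fixed, with $\theta_0$ in its interior. Let the shocks be independent, $\lambda=0$ and $\xi=o_p(1/n)$. Suppose also that:*

1. *$\sup_{n,r}\nu(r)/b^r<\infty$ for some $b\ge1$ with $\rho^2b<1$;*
2. *the eigenvalues of $\Omega_n$ are bounded away from zero;*
3. *$P_\theta\varphi-P_{\theta_0}\varphi=\Gamma_n(\theta-\theta_0)+o(\|\theta-\theta_0\|)$, uniformly in $n$.*

*Put $\Psi_n=(\Gamma_n'\Omega_n^{-1}\Gamma_n)^{-1}\Gamma_n'\Omega_n^{-1}$. Then $\Psi_n$ and $\Sigma_n$ are bounded, and*

$$
\sqrt n(\hat\theta-\theta_0)=\Psi_n\sqrt n(\hat P-\tilde P_{\theta_0})\varphi+o_p(1).
$$

*Along any subsequence on which $2\Psi_n\Sigma_n\Psi_n'\to\mathcal V$, this converges in law to $N(0,\mathcal V)$.*

*Proof.* In Appendix A.

Condition 1 holds for maximum degree $\Delta\ge3$ whenever $\rho^2(\Delta-1)<1$. The threshold is sharp. On complete $b$-ary trees with $\rho^2b\ge1$, the model of Theorem 2(b) meets all the other hypotheses. Yet $\sqrt n(\hat\theta-\theta_0)$ is not tight, because $m=o(n)$ by Lemma 3(c).

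## 5 Application: Linear-in-Means

Let $G$ have no isolated nodes, and let $W$ be its row-normalized adjacency matrix. Consider

$$
Y=\beta WY+\gamma X+\varepsilon,\qquad\varepsilon\sim N(0,I),\qquad|X_i|\le1,
$$

with $\Theta=[-\rho,\rho]\times[-\bar\gamma,\bar\gamma]$. Take the instruments $z_u=(X_u,(WX)_u)'$, in the spirit of Bramoullé, Djebbari, and Fortin (2009). We impose the usual rank condition on the smallest singular value:

$$
s_{\min}\Big(\frac1n\sum_uz_u\big((W\mathbb EY)_u,\ X_u\big)\Big)\ge c_0>0.\tag{5.1}
$$

Use $k=1$ and logistic regression on the four features

$$
\varphi(S(u;y))=\tfrac12\big(z_u'\sin(\tau y_u),\ z_u'\sin(\tau(Wy)_u)\big)' .
$$

**Proposition 3.** *There is $\tau>0$ such that (B1), (B2), (C1), (C2) and (D2) hold on every graph satisfying (5.1). Both $\tau$ and the constants depend only on $(\rho,\bar\gamma,c_0)$. Let $d$ be the vector of degrees. For $\lambda=1$ and $\xi=0$,*

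$$
\|\hat\theta-\theta_0\|=O_p\Big(\min\Big\{m^{-1/2},\ \frac{\|d\|}{n\min_ud_u}\Big\}\Big).
$$

*If degrees are bounded, the estimator with $\lambda=\xi=0$ is root-$n$ consistent for every $\rho<1$.*

*Proof.* In Appendix C.

Equal weighting of neighbors can thus be much better than the worst case. With $\lambda=1$, a bounded second moment of the degrees already gives the root-$n$ rate.

The theorem of IZ does not cover this example when the covariate values are distinct. Their condition (C7) asks discriminators clipped at a fixed level to approach the unrestricted optimum, whereas Gaussian likelihood ratios are unbounded. Appendix C gives the argument.

## 6 Conclusions

The worst-case accuracy of adversarial estimation in contractive network models is set by the spanning forest that keeps nodes closest together. This yields the minimax rate on every graph, an exact graph condition for consistency, and the sharp degree threshold for root-$n$ normality.

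Three limitations remain. Without a penalty or nondegenerate features, Theorem 1 gives only the rate $\sqrt\omega$. We do not know whether logarithmic factors are needed in Proposition 1(a). Finally, as in IZ, the results concern approximate minimizers and do not show that gradient training finds them.

## A Mathematical proofs

**Proof of Lemma 1.** The Neumann series gives $R_{uj}=\sum_{s\ge0}\rho^s\mathbf 1\{\pi^s(u)=j\}$. Rows of nodes in different trees have disjoint supports. Suppose $u$ and $v$ lie in one tree, and their nearest common ancestor is at distance $h$ from the root. Summing over common ancestors gives

$$
(RR')_{uv}=\rho^{d_F(u,v)}\Big[\frac{1-\rho^{2h}}{1-\rho^2}+\frac{\rho^{2h}}{(1-\rho)^2}\Big].
$$

The bracket is a convex combination of $(1-\rho^2)^{-1}$ and $(1-\rho)^{-2}$. ∎

**Proof of Lemma 2.** (a) The map $z\mapsto\rho Mz+x$ is a monotone sup-norm contraction. It has a unique fixed point $z$, and $z\ge0$.

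Order the nodes totally so that $z$ is nondecreasing. Let $\pi(i)$ be the last element of $B_1(i)$. Either $\pi(i)=i$, or $\pi(i)$ is a strictly later neighbor of $i$. The edges $\{i,\pi(i)\}$ with $\pi(i)\ne i$ contain no cycle, since the earliest node on a cycle would have two parents. They therefore form a spanning forest, rooted at the fixed points of $\pi$.

For this forest $Mz=\Pi z$, so $z=Rx$. By Cauchy–Schwarz, Lemma 1 and (1.1),

$$
\mathbf 1'z\le(\mathbf 1'RR'\mathbf 1)^{1/2}\|x\|\le\frac{n\|x\|}{(1-\rho)\sqrt m}.
$$

(b) Put $x_i=|e_i-e_i'|$ and $w_i=|Y_i^\theta(e)-Y_i^\theta(e')|$. By (B1), $w\le\rho Mw+x$. Iterating the monotone contraction gives $w\le z$. Also $Mz\le z/\rho$, so $M^kw\le\rho^{-k}z$. Since $(M^kw)_u=\|w\|_{\infty,B_k(u)}$, part (a) finishes the proof. ∎

**Proof of Lemma 3.** (a) Take a breadth-first tree rooted at the center of a largest $r$-ball. Any two nodes of that ball are within distance $2r$ in the tree. This gives the lower bound.

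For the upper bound, root a forest $F$. Consider pairs $(u,v)$ at distances $s\ge r$, respectively, from their nearest common ancestor. Given $u$ and $s$, that ancestor is determined, and there are at most $\nu(r)$ choices of $v$. Hence

$$
\sum_{u,v}\rho^{d_F(u,v)}\le2n\sum_{r\ge0}\sum_{s\ge r}\rho^{s+r}\nu(r)=\frac{2n}{1-\rho}\sum_{r\ge0}\rho^{2r}\nu(r).
$$

(b) The first equivalence follows from (a) and dominated convergence. For the second, two uniform nodes are within distance $r$ with probability at most $\nu(r)/n$. They are within distance $2r$ with probability at least $(\nu(r)/n)^2$.

(c) We have $\nu(r)\le\min(3b^r,n)$. Part (a) then gives $n/m\lesssim\sum_{0\le r\le\log_bn}(\rho^2b)^r$, which yields the three cases. The complete $b$-ary tree of depth $h$ has $n\asymp b^h$. For $1\le r\le h$ it has $b^h(b^r-b^{r-1})$ ordered pairs of leaves at distance $2r$. This gives the reverse inequality. ∎

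**Proof of Lemma 4.** By Lemma 2(b) and (B2), every bounded Lipschitz $f$ satisfies

$$
\mathbb P\Big(|\tilde P_\theta f-P_\theta f|>\frac{C\operatorname{Lip}(f)\,x}{\sqrt m}\Big)\le2e^{-x^a}.\tag{A.1}
$$

The rest of the proof uses (B1) and (B2) only through (A.1).

*Fixed $\theta$.* We claim that for $x\ge1$,

$$
\mathbb P\big(Z(\theta)>C_0(\mathcal E+x/\sqrt m)\big)\le e^{-x^a}.\tag{A.2}
$$

For the first expression in $\mathcal E$, apply (A.1) and a union bound to a sup-norm $\eta$-net. Passing from the net to $\mathcal G$ costs $2\eta$.

For the second, we use the chaining bound of Dirksen (2015, Theorem 3.2) in its entropy-integral form. If a process satisfies $\mathbb P(|X_g-X_{g'}|>x\,\delta(g,g'))\le2e^{-x^a}$, then for $x\ge1$, outside an event of probability $e^{-x^a}$,

$$
\sup_g|X_g-X_{g_0}|\le C\Big(\int_0^\infty(\log N(\eta,\delta))^{1/a}d\eta+x\operatorname{diam}_\delta\Big).
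$$

By (A.1), this applies with $\delta(g,g')=C\operatorname{Lip}(g-g')/\sqrt m$. The term at $g_0$ is bounded by (A.1). Enlarging $C_0$ gives (A.2).

*Uniformity in $\theta$.* By (C2), $Z$ is $(\tilde K+K)$-Lipschitz. By Markov's inequality, $\tilde K+K\le K_1:=4K/\alpha$ with probability at least $1-\alpha/2$. Put

$$
N=(1+8K_1/\kappa)^p,\qquad x_0=(\log(4N/\alpha))^{1/a},\qquad r_j=2^j\frac{4C_0x_0}{\kappa\sqrt m}\quad(j\ge0).
$$

By a volume comparison, the set $\Theta_j=\{\theta\in\Theta:\|\theta-\theta_0\|\le r_j\}$ contains a $\kappa r_j/(4K_1)$-net with at most $N$ points. Apply (A.2) with $x=2^jx_0$ to these points. The probability that $Z>C_0\mathcal E+\kappa r_j/4$ at some net point of some $\Theta_j$ is at most

$$
\sum_{j\ge0}N\big(\alpha/(4N)\big)^{j+1}\le\alpha/2 .
$$

Outside the two exceptional events, $Z\le C_0\mathcal E+\kappa r_j/2$ on $\Theta_j$ for every $j$. The least $j$ with $\theta\in\Theta_j$ has $r_j\le r_0+2\|\theta-\theta_0\|$. Finally, $C_0\mathcal E+\kappa r_0/2\le C\omega(\kappa)$. ∎

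**Proof of Lemma 5.** Since $\log\Lambda(\pm x)=\pm x/2-\log(2\cosh(x/2))$, the objective in (2.1) equals

$$
\frac t2(\hat P-\tilde P_\theta)g-(\hat P+\tilde P_\theta)\log\cosh(tg/2)-\lambda t^2.\tag{A.3}
$$

For $|x|\le\bar t$ we have $c_1x^2\le\log\cosh(x/2)\le x^2/8$, where $c_1=1/(8\cosh^2(\bar t/2))$. Thus (A.3) is at most $|t|\hat\Delta(\theta)/2-c_1\hat\lambda t^2$. Maximizing over $|t|\le\bar t$ gives the upper bound.

For the lower bound, fix $g$, put $\delta=(\hat P-\tilde P_\theta)g\in[-2,2]$, and take $t=\delta/5$. Then (A.3) is at least $t\delta/2-5t^2/4=\delta^2/20$. The same calculation applies to $Q$. ∎

**Proof of Theorem 1.** The variable $\hat Z=\sup_g|\hat Pg-P_{\theta_0}g|$ has the law of $Z(\theta_0)$. Apply Lemma 4 to both samples with $\kappa=c/4$, noting that $\omega(c/4)\le C\omega$. By (D2), $c\|\theta-\theta_0\|\le\hat\Delta(\theta)+Z(\theta)+\hat Z$. Hence, with probability at least $1-\alpha$,

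$$
\hat\Delta(\theta_0)\le C\omega,\qquad\tfrac34c\|\theta-\theta_0\|\le\hat\Delta(\theta)+C\omega\quad\text{for all }\theta.\tag{A.4}
$$

On this event, Lemma 5 gives

$$
\hat\Delta(\hat\theta)^2\le20\hat Q(\hat\theta)\le20\big(\hat Q(\theta_0)+\xi\big)\le C\min\{\omega,\omega^2/\hat\lambda\}+20\xi .
$$

Insert this in (A.4). If $\omega\le1$, the extra term $C\omega$ is absorbed, because $\hat\lambda\le2$. If $\omega>1$, the claim is immediate, because (D2) implies $c\|\hat\theta-\theta_0\|\le2$. ∎

**Proof of Theorem 2.** *Construction.* Root a forest that attains (1.1). Put $\Sigma=RR'$ and $s^2=\mathbf 1'\Sigma\mathbf 1/n^2$. By Lemma 1,

$$
\frac1m\le s^2\le\frac1{(1-\rho)^2m},\qquad1\le\Sigma_{uu}\le(1-\rho)^{-2}.
$$

Let $\ell=\Sigma\mathbf 1/(ns^2)$. Its entries are nonnegative and have average one. By Cauchy–Schwarz, $\ell_u\le\Sigma_{uu}^{1/2}/s\le\sqrt m/(1-\rho)$. Moreover, $\ell'\Sigma^{-1}\ell=s^{-2}\le m$.

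Let $\theta^\circ$ be the projection of $\theta$ onto $[-m^{-1/2},m^{-1/2}]$. Define

$$
\mu(\theta)=\theta^\circ\ell+(\theta-\theta^\circ)\mathbf 1\ \text{ in the first model},\qquad\mu(\theta)=\theta\mathbf 1\ \text{ in the second}.
$$

In both, set $T_\theta(y,e)=\rho\Pi y+(I-\rho\Pi)\mu(\theta)+e$. Then (B1) holds and $Y^\theta(e)=\mu(\theta)+Re$.

*The assumptions.* Conditions (B2) and (C1) are clear. Each $\mu_u$ is nondecreasing, and the average of the $\mu_u(\theta)$ is $\theta$. Hence $n^{-1}\sum_u|\mu_u(\theta)-\mu_u(\theta')|=|\theta-\theta'|$, which gives (C2) with $K=1$.

Next, $|\mu_u(\theta)|\le2+(1-\rho)^{-1}$. On this range of $x$, the derivative of $x\mapsto\mathbb E\tanh(x+(R\varepsilon)_u)$ is at least some $c=c(\rho)>0$. By monotonicity, $|P_\theta g-P_{\theta'}g|\ge c|\theta-\theta'|$, which is (D2).

Finally, each $Y_u$ is Gaussian with variance at least one, so $\mathbb P(|Y_u|\le x)\le x$. Apply Markov's inequality to the fraction of nodes with $|Y_u|\le x$. It gives $\hat\lambda\ge\frac12\tanh^2x$ with probability at least $1-2x$.

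(a) The Kullback–Leibler divergence between the laws of $Y$ at $0$ and at $\theta_1$ is $\theta_1^2\ell'\Sigma^{-1}\ell/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The events $\{|\check\theta|<\theta_1/2\}$ and $\{|\check\theta-\theta_1|<\theta_1/2\}$ are disjoint. The two error probabilities therefore sum to at least $1/2$.

(b) Let $H(e)=n^{-1}\sum_u\tanh((Re)_u)$. Since $R\ge0$,

$$
0\le\partial_jH\le(R'\mathbf 1)_j/n,\qquad\mathbb E\,\partial_jH(\varepsilon)\ge c\,(R'\mathbf 1)_j/n .
$$

Thus $H$ is $s$-Lipschitz. By Bessel's inequality and Gaussian integration by parts, $\operatorname{Var}H(\varepsilon)\ge\sum_j(\mathbb E\,\partial_jH)^2\ge c^2s^2$.

Put $\delta(\theta)=(\hat P-\tilde P_\theta)g$, so that $\delta(0)=H(\varepsilon)-H(\tilde\varepsilon)$. Then $\mathbb E\delta(0)^2\ge2c^2s^2$, while Gaussian concentration bounds $\mathbb E\delta(0)^4$ by an absolute constant times $s^4$. By the Paley–Zygmund inequality, $\mathbb P(|\delta(0)|\ge cs)$ is bounded below by a positive function of $\rho$.

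It remains to show that $|\hat\theta|\ge|\delta(0)|$. The function $\delta$ is strictly decreasing and $1$-Lipschitz. If it has a zero in $\Theta$, Lemma 5 shows that $\hat\theta$ is this zero, and the claim follows.

If $\delta>0$ on $\Theta$, then (A.3) and Lemma 5 show that the maximizing $t$ is positive at every $\theta$. For $t>0$, the objective in (2.1) is strictly decreasing in $\theta$. Hence $\hat Q$ is strictly decreasing, and $\hat\theta=2\ge|\delta(0)|$. The case $\delta<0$ is symmetric. ∎

**Proof of Theorem 3.** (a) Consider the class

$$
\mathcal F=\{(1+\bar t)^{-1}\log\Lambda(\pm tg):(t,g)\in\Phi\}.
$$

Its members are bounded by one. Since $\log\Lambda$ is $1$-Lipschitz, $\mathcal F$ satisfies (C1), (C2) and (3.1). Condition (3.1) forces $m\to\infty$, and it makes $\omega(\kappa)$, computed for $\mathcal F$, tend to zero for each fixed $\kappa$.

Apply Lemma 4 with arbitrarily small $\kappa$ and $\alpha$. As $\Theta$ is bounded, we obtain

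$$
\sup_{\theta\in\Theta,\ f\in\mathcal F}|\tilde P_\theta f-P_\theta f|=o_p(1).\tag{A.5}
$$

The same holds for $\hat P-P_{\theta_0}$, so $\sup_\Theta|\hat Q-Q|=o_p(1)$. Also $Q(\theta_0)\le0$, because $\Lambda(1-\Lambda)\le1/4$. Hence $Q(\hat\theta)\le o_p(1)$, and (D1) gives consistency. The last assertion is Lemma 3(b).

(b) By Lemma 3(b), $m\le\bar m<\infty$ along a subsequence. Apply Theorem 2(a) with $\theta_1=\bar m^{-1/2}$. Condition (D1) holds by Lemma 5. ∎

**Proof of Proposition 2.** Given $\tilde\varepsilon$, the variables $\hat\Delta(\theta_0),\Delta_1(\theta_0),\dots,\Delta_J(\theta_0)$ are i.i.d. The first strictly exceeds all the others with probability at most $1/(J+1)$.

For the diameter, apply Lemma 4 with $\kappa=c/4$ to each of the $J+2$ shock vectors. With probability at least $1-\alpha$, (A.4) holds and $\max_j\Delta_j(\theta)\le\frac12c\|\theta-\theta_0\|+C\omega$ for all $\theta$. For $\theta\in\mathcal C$, these inequalities give $\frac14c\|\theta-\theta_0\|\le C\omega$. ∎

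**Picard increments.** The following facts are used in the next proof and in Appendix B. Assume (B1), and let the shocks be independent with $\|\varepsilon_i-\mathbb E\varepsilon_i\|_{\psi_1}\le C\sigma$. Here $\|W\|_{\psi_1}=\inf\{x>0:\mathbb Ee^{|W|/x}\le2\}$. This moment bound follows from (B2).

Put $y^0=Y^\theta(\mathbb E\varepsilon)$ and $y^{s+1}=T_\theta(y^s,\varepsilon)$. For $f$ with $\operatorname{Lip}(f)\le L$, define

$$
D_{u,s}=f(S(u;y^{s+1}))-f(S(u;y^s)).
$$

Then $f(S(u;Y^\theta(\varepsilon)))$ equals a constant plus $\sum_{s\ge0}D_{u,s}$. By induction using (B1), $D_{u,s}$ depends only on the shocks in $B_{k+s}(u)$, and

$$
|D_{u,s}|\le L\rho^s\|\varepsilon-\mathbb E\varepsilon\|_{\infty,B_{k+s}(u)} .
$$

The standard bound for a maximum of subexponential variables gives

$$
\|D_{u,s}\|_{\psi_1}\le C\rho^s\log(2\nu(k+s)).\tag{A.6}
$$

Now let $W_u$ be square-integrable functions of independent variables, with each variable entering at most $h$ of them. Then

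$$
\operatorname{Var}\Big(\sum_uW_u\Big)\le h\sum_u\operatorname{Var}W_u.\tag{A.7}
$$

Indeed, in the orthogonal Hoeffding decomposition, each nonempty set of variables contributes to at most $h$ of the $W_u$. Apply Cauchy–Schwarz to each such set.

**Proof of Theorem 4.** Constants here may depend on all the fixed quantities in the statement. By Lemma 3(a), $m\asymp n$. By (A.1), $\Sigma_n$ is bounded and $\hat P\varphi\varphi'=\Omega_n+o_p(1)$. Thus $1/\hat\lambda=O_p(1)$, and Theorem 1 gives $\sqrt n(\hat\theta-\theta_0)=O_p(1)$. By (C2) and (D2), $c\|h\|\le\|\Gamma_nh\|\le K\|h\|$ for all $h$, so $\Psi_n$ is well defined and bounded.

*Step 1: truncation.* Fix $f=w'\varphi$ with $\|w\|=1$. Let $f_u^\theta$ and $f_u^{\theta,r}$ be its values at node $u$ under the equilibrium and under $y^r$. By (A.6), (A.7) and Minkowski's inequality, uniformly in $n$ and $\theta$,

$$
\operatorname{sd}\Big(n^{-1/2}\sum_u(f_u^\theta-f_u^{\theta,r})\Big)\le\tau_r,\qquad\sqrt{\nu(k+r)}\,\|f_u^\theta-f_u^{\theta,r}\|_{L^2}\le\tau_r,\tag{A.8}
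$$

where $\tau_r=C\sum_{s\ge r}(1+s)(\rho\sqrt b)^s\to0$.

*Step 2: normality of averages.* For fixed $r$, the variables $f_u^{\theta_0,r}$ are uniformly bounded and have a dependency graph of bounded degree. Their centered sum, divided by $\sqrt n$, is therefore asymptotically normal whenever its variance converges (Baldi and Rinott 1989). A zero limit is allowed.

Pass to a diagonal subsequence on which $\Sigma_n$ and all these variances converge, and let $r\to\infty$ in (A.8). By the Cramér–Wold device and independence of the two samples,

$$
\zeta_n:=\sqrt n(\hat P-\tilde P_{\theta_0})\varphi\ \Rightarrow\ N(0,2\lim\Sigma_n).
$$

*Step 3: equicontinuity.* Put $\theta_h=\theta_0+h/\sqrt n$. By (C2) and $|f|\le1$,

$$
n^{-1}\sum_u\mathbb E(f_u^{\theta_h}-f_u^{\theta_0})^2\le2K\|h\|/\sqrt n .
$$

Apply (A.7) to the truncated differences and use both parts of (A.8). This gives

$$
\operatorname{sd}\big(\sqrt n(\tilde P_{\theta_h}-\tilde P_{\theta_0})f\big)\le4\tau_r+\big(2K\|h\|\,\nu(k+r)/\sqrt n\big)^{1/2}.
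$$

Letting $n\to\infty$ and then $r\to\infty$ shows that the left side tends to zero. The centered process is $(\tilde K+K)$-Lipschitz in $h$, so it vanishes in probability uniformly on bounded sets. With condition 3, uniformly for bounded $h$,

$$
\sqrt n\,\delta_h=\zeta_n-\Gamma_nh+o_p(1),\qquad\text{where }\delta_h=(\hat P-\tilde P_{\theta_h})\varphi .
$$

*Step 4: quadratic expansion.* By (A.1) and (C2), $\tilde P_{\theta_h}\varphi\varphi'=\Omega_n+o_p(1)$ uniformly for bounded $h$. For the logit $w'\varphi$ with $\|w\|\le\bar t$, expression (A.3) becomes

$$
\tfrac12w'\delta_h-\tfrac14w'(\Omega_n+o_p(1))w+O(\|w\|^4).
$$

The maximum is nonnegative. The proof of Lemma 5 then shows that every maximizer has $\|w\|\le\|\delta_h\|/(2c_1\hat\lambda)=O_p(n^{-1/2})$. Hence, uniformly for bounded $h$,

$$
n\hat Q(\theta_h)=\tfrac14(\zeta_n-\Gamma_nh)'\Omega_n^{-1}(\zeta_n-\Gamma_nh)+o_p(1).
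$$

The quadratic has Hessian bounded below and minimizer $\Psi_n\zeta_n=O_p(1)$. Compare its values at this minimizer and at $\sqrt n(\hat\theta-\theta_0)$. Since $n\xi=o_p(1)$, the two points differ by $o_p(1)$. Step 2 gives the limit law. ∎

## B General independent shocks

We use the following case of Finner's (1992) inequality. If $W_u\ge0$ are functions of independent variables, and each variable enters at most $h$ of them, then

$$
\mathbb E\prod_uW_u\le\prod_u(\mathbb EW_u^h)^{1/h}.\tag{B.1}
$$

Tail bounds for such families appear in Gavinsky et al. (2015).

**Proof of Proposition 1(a).** It suffices to prove (A.1) with $a=1$ and an extra factor $\log^3(2n)$. By scaling, take $\operatorname{Lip}(f)=1$.

*A moment bound.* Let $(W_u)_{u\in U}$ be centered, with $\|W_u\|_{\psi_1}\le\varsigma$, and suppose each shock enters at most $h$ of them. We may assume $h\le|U|$. For $|x|\le1/(C\varsigma)$ we have $\mathbb Ee^{xW_u}\le e^{C^2\varsigma^2x^2}$. By (B.1),

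$$
\mathbb Ee^{x\sum_uW_u}\le e^{C^2\varsigma^2x^2h|U|}\qquad\text{for }|x|\le1/(C\varsigma h).
$$

Taking $x=\pm1/(C\varsigma\sqrt{h|U|})$ gives

$$
\Big\|\sum_{u\in U}W_u\Big\|_{\psi_1}\le C\varsigma\sqrt{h|U|}.\tag{B.2}
$$

*A greedy partition.* Fix $s$ and put $r=k+s$. Repeatedly choose a center $j_i$ whose $r$-ball contains the most unassigned nodes, and assign those nodes to a set $U_i$. Stop when all nodes are assigned. The centers are distinct, and the sizes $n_i=|U_i|$ are nonincreasing.

Apply Lemma 2(a) with $x_{j_i}=n_i$ and $x=0$ elsewhere. Since $z\ge\rho^rM^rx$, we have $z_u\ge\rho^rn_i$ on $U_i$. Thus $\sum_uz_u\ge\rho^r\|x\|^2$, and

$$
\Big(\sum_in_i^2\Big)^{1/2}=\|x\|\le\frac{n\rho^{-r}}{(1-\rho)\sqrt m}.\tag{B.3}
$$

Let $U^{(l)}$ be the union of the $U_i$ with $2^l\le n_i<2^{l+1}$. When the first of these sets was chosen, all of $U^{(l)}$ was unassigned. So every $r$-ball contains fewer than $2^{l+1}$ nodes of $U^{(l)}$. Each shock therefore enters fewer than $2^{l+1}$ of the variables $D_{u,s}$ with $u\in U^{(l)}$. Also $2^{l+1}|U^{(l)}|\le2\sum_in_i^2$. Combining (A.6), (B.2) and (B.3),

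$$
\Big\|\frac1n\sum_{u\in U^{(l)}}(D_{u,s}-\mathbb ED_{u,s})\Big\|_{\psi_1}\le\frac{C\log(2n)}{\sqrt m}.
$$

*Summation.* Add these bounds over the $O(\log2n)$ values of $l$ and over $s\le\log n/\log(1/\rho)$. By (A.6), all larger $s$ together contribute at most $C\log(2n)/n$. The total is at most $C\log^3(2n)/\sqrt m$, as required. ∎

**Proof of Proposition 1(b).** It suffices to prove (A.5). Start the Picard iteration at zero. Then

$$
\|Y^\theta(\tilde\varepsilon)-y^{r_n+1}\|_\infty\le\frac{\rho^{r_n+1}}{1-\rho}\max_i|T_{\theta,i}(0,\tilde\varepsilon_i)| .
$$

The members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz. Replacing the equilibrium by $y^{r_n+1}$ therefore changes $\tilde P_\theta f$ by $o_p(1)$ and $P_\theta f$ by $o(1)$, uniformly in $(\theta,f)$.

Each shock enters at most $\nu(k+r_n)$ of the truncated summands. By (B.1) and Hoeffding's lemma, their centered average exceeds $\eta$ in absolute value with probability at most

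$$
2\exp\Big(-\frac{\eta^2n}{2\nu(k+r_n)}\Big).
$$

Take a union bound over an $\eta$-net of $\mathcal F$ and an $(\eta/K)$-net of $\Theta$. By hypothesis, the total probability tends to zero.

The additive term in (C2) may be capped at $2$, so its mean tends to zero. Passing from the nets to all $(\theta,f)$ thus costs at most $C\eta(1+\tilde K/K)+o_p(1)$. Since $\mathbb E\tilde K/K\le1$ and $\eta$ is arbitrary, (A.5) follows. ∎

**Relation to the theorem of IZ.** Their hypotheses imply those of Proposition 1(b), with $\lambda=0$.

- Their bounded anchor and shock tail conditions give the assumption on $r_n$.
- Their discriminator regularity gives (C1), and their sieve approximation and uniform separation give (D1).
- Their effective sample size is $n$ divided by the number of colors of an overlap graph. Every ball $B_{k+r_n}(j)$ is a clique in that graph, so their quantity is at most $n/\nu(k+r_n)$. Their entropy condition therefore implies ours.
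- Their condition (C3′) concerns losses computed from spliced shock vectors, each of which has the law of $\tilde\varepsilon$. Hence the expected fraction of nodes at which the untruncated loss fails to be $L_n$-Lipschitz in $\theta$ tends to zero. Since discriminators are clipped, (C2) holds with $K=CL_n$ and an additive $o_p(1)$ term.

## C Linear-in-means: assumption verification

**Proof of Proposition 3.** Constants in this proof depend on $(\rho,\bar\gamma,c_0)$, and $\tau\le1$. Conditions (B1), (B2) and (C1) are immediate.

*Condition (C2).* Put $\bar R=(I-\rho W)^{-1}$ and $\bar Y=\bar R(\bar\gamma\mathbf 1+|\tilde\varepsilon|)$. Coordinatewise, for all $\theta$,

$$
|Y^\theta|\le\bar Y,\qquad|\partial_\beta Y^\theta|\le\bar RW\bar Y,\qquad|\partial_\gamma Y^\theta|\le\bar R\mathbf 1 .
$$

The matrices $W$ and $\bar R$ are nonnegative with bounded row sums. By Minkowski's inequality, all coordinates of these envelopes, and of their images under $W$, have bounded third moments. This gives (C2) with a constant $K$.

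*Condition (D2).* Put $\mu^\theta=\mathbb EY^\theta$ and $\chi=(\chi_1',\chi_2')'$, where

$$
\chi_1(\theta)=\frac1n\sum_uz_u(\mu^\theta-\mu^{\theta_0})_u,\qquad\chi_2(\theta)=\frac1n\sum_uz_u\big(W(\mu^\theta-\mu^{\theta_0})\big)_u .
$$

The model implies $(I-\beta W)(\mu^\theta-\mu^{\theta_0})=(\beta-\beta_0)W\mu^{\theta_0}+(\gamma-\gamma_0)X$. By (5.1),

$$
c_0\|\theta-\theta_0\|\le\|\chi_1(\theta)-\beta\chi_2(\theta)\|\le\sqrt2\,\|\chi(\theta)\| .
$$

Since $|\cos(\tau y)-1|\le\tau^2y^2/2$, the moment bounds show that the derivative of $(2/\tau)P_\theta\varphi-\chi(\theta)$ has norm at most $C\tau^2$. As $\Theta$ is convex,

$$
\|P_\theta\varphi-P_{\theta_0}\varphi\|\ge\frac\tau2\Big(\frac{c_0}{\sqrt2}-C\tau^2\Big)\|\theta-\theta_0\| .
$$

This proves (D2) for small $\tau$. Theorem 1 then gives the rate $m^{-1/2}$.

*The degree bound.* Coordinatewise, $|Y^\theta(e)-Y^\theta(e')|\le\bar R|e-e'|$. Also $\mathbf 1\le d/\min_ud_u$ and $d'W=d'$. Hence $e\mapsto A_{w'\varphi}(Y^\theta(e))$ is Lipschitz with constant $C\|w\|\,\|d\|/(n\min_ud_u)$.

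So (A.1) holds for $f=w'\varphi$, with this constant in place of $C\operatorname{Lip}(f)/\sqrt m$. The proofs of Lemma 4 and Theorem 1, with chaining in the Euclidean metric on $w$, give the second rate.

*No penalty.* Suppose degrees are at most $\Delta$. Then $\|W\|_{\rm op}\le\sqrt\Delta$, so $\operatorname{Var}Y\succeq(1+\sqrt\Delta)^{-2}I$. The $u$th rows of $I$ and $W$ are orthogonal and have norms at least $\Delta^{-1/2}$. The laws of $(Y_u,(WY)_u)$ therefore lie in a compact family of nondegenerate Gaussian laws.

It follows that the second-moment matrix of the two sines is uniformly positive definite. By (5.1) and Cauchy–Schwarz, so is $n^{-1}\sum_uz_uz_u'$. Hence $\Omega_n$ is uniformly positive definite. Since $m\to\infty$, (A.1) gives $1/\hat\lambda=O_p(1)$. The degree bound now yields the root-$n$ rate for $\lambda=0$. ∎

**Failure of sieve approximation.** Suppose that degrees are bounded, (5.1) holds, and the $X_i$ are distinct. Take $\theta=(\beta_0,\gamma)$ with $\gamma\ne\gamma_0$.

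The focal covariate identifies the node, so the unrestricted classification problem splits into $n$ separate problems. The one at $u$ compares two Gaussian laws with a common covariance, at some Mahalanobis distance $s_u$. Bounded degrees give $s_u\le C$. The statistic $Y_u-\beta_0(WY)_u$ has law $N(\gamma X_u,1)$ at $\theta$, which gives $s_u\ge|\gamma-\gamma_0||X_u|$. By (5.1), a fixed fraction of the $s_u$ therefore lies in a compact subset of $(0,\infty)$.

For $s_u>0$, the optimal logit is a nondegenerate Gaussian variable. Clipping it at a fixed level lowers the criterion by a positive amount that is continuous in $s_u$. The sieve approximation error of IZ thus stays bounded away from zero for every class of discriminators clipped at that level.
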